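# A sharp speed limit for moving patterns on a ring by diffusion control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a striped pattern can be carried around a ring when the only control in a scalar reaction-diffusion equation is the diffusivity $\mu(x,t)$, which may be arbitrarily large or small. The nonlinearity is bistable, with $f(s)/s$ nonincreasing in $|s|$ on each side of zero, as for $s-s^3$. For patterns that keep their $n$ sign changes and do not fade in $L^1$, the infimum of the mean time per lap is $\gamma_n/f'(0)$, where
$$\gamma_n=\inf_{s>0}\ s\Big(1+n\,\frac{1+e^{s/n}}{e^s-1}\Big)\sim\log n .$$
For patterns that translate rigidly, the infimum is $2n/f'(0)$. Both values are approached by solutions of small amplitude. For $n\ge4$, the nearly optimal patterns that we construct crawl, stretching one stripe at a time, and outrun every rigid wave.

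## 1. Introduction

### 1.1. Problem formulation and main results

In a fixed medium, a scalar reaction-diffusion equation is a gradient system and its patterns come to rest. If the medium can be modified in time, they can be kept in motion. This article determines how fast they can move.

On the ring $\mathbb T=\mathbb R/\mathbb Z$ we consider
$$\begin{cases}\partial_tm-\partial_x(\mu(x,t)\partial_xm)=f(m), & (x,t)\in\mathbb T\times(0,\infty),\\ m(\cdot,0)=m_0\in C(\mathbb T;[-1,1]).\end{cases}\tag{1.1}$$
A diffusivity $\mu$ is *admissible* if it is measurable and lies between two positive constants on each bounded time interval. The controller is free to choose these constants. The weak solution is continuous and takes values in $[-1,1]$. We identify it with its periodic extension in $x$.

Throughout, $f$ is smooth and
$$f(s)=s\,q(s),\qquad q(\pm1)=0,\qquad q\text{ is nondecreasing on }[-1,0]\text{ and nonincreasing on }[0,1].\tag{1.2}$$
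We write $\kappa=f'(0)$, so that $0\le q\le\kappa$. The model case is $f(s)=s-s^3$. Our upper bounds also cover $f\equiv0$.

Ruiz-Balet and Zuazua [15] introduced the diffusivity, together with boundary controls, as a means of producing complex steady patterns on an interval. One step of their construction [15, §3.5] works like a conveyor belt. A steady-state is translated together with its diffusivity, and the dynamics follows it slowly by the staircase method [5, 14]. Since the size of $\mu$ is unrestricted, two questions arise.

*Can the belt be run at any speed? Is translating a pattern the fastest way to move it?*

We identify the two ends of the interval, so that nothing is fed in from outside and all transport is due to $\mu$. Both answers are then negative, the second as soon as there are four stripes. For even $n\geq2$, set
$$\Gamma_n(s)=s\Big(1+n\,\frac{1+e^{s/n}}{e^s-1}\Big),\qquad \gamma_n=\inf_{s>0}\Gamma_n(s).\tag{1.3}$$
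For $\kappa>0$ we prove the following.

- The supremum of the speeds of rigid patterns with $n$ stripes is $\kappa/(2n)$ (Proposition 1).
- A pattern that keeps its $n$ stripes and does not fade has mean speed at most $\kappa/\gamma_n$, whatever the admissible diffusivity (Theorem 1).
- This bound is approached by small solutions that are periodic in time up to a translation (Theorem 2).

### 1.2. Applications and earlier work

Travelling modulations of the conductivity and the density have been proposed as a way of giving heat flow a preferred direction [18]. For $f\equiv0$, our results give the least exponential rate of attenuation per lap of a temperature profile moved by the conductivity alone. When arbitrary pairs of regions may be averaged, rearrangements can be realised with vanishing loss [11, 7]. The loss found here is due to the one-dimensional geometry.

The position and speed of reaction-diffusion waves have been controlled through source terms in [16, 4]. Rotating waves of scalar equations on a ring were studied by zero-number methods in [2]. We know of no earlier bound on the speed of patterns of (1.1) that is uniform in $\mu$.

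Our proof leads to a spectral inequality for Markov chains on a cycle. Bounds that compare oscillation with decay are known for time-independent cycles; see [10, 19, 20] for recent results. We need arbitrary time-dependent rates, and these are responsible for the change from $2n$ to $\log n$.

Two known ideas enter Lemma 2. The first is the positivity of the odd exterior powers of cyclic systems [3], which is closely related to the Floquet theory of [12]. The second is the Harnack property of the spectral curves of periodic planar networks [9, 8]. Lemma 2 is a continuous-time version of that property, and a deformation to constant weights is also used in [8]. The control in Theorem 2 is a fixed diffusion step conjugated by successive translations, a structure studied for finite Markov chains in [17].

### 1.3. Structure

1. Section 2 states the results and describes the mechanisms behind them.
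2. Section 3 contains the proofs.
3. Section 4 lists some open problems.

## 2. Core phenomena and main results

An *$n$-stripe pattern* is a function in $C(\mathbb T;[-1,1])$ that has exactly $n\ge2$ zeros and is strictly monotone near each of them. The number $n$ is then even. The *stripes* are the intervals between consecutive zeros.

A *marker* of a solution $m$ is a continuous real function $\xi(t)$ with $m(\xi(t),t)\ne0$ for all $t$. A marker stays in one stripe, and so measures the displacement of the pattern.

### 2.1. Rigid motion

**Proposition 1.** *Assume (1.2). Let $v$ be an $n$-stripe pattern such that $v(x-ct)$ solves (1.1) for some admissible $\mu$. Then*
$$|c|\le\frac{\kappa}{2n}.$$
*If $\kappa>0$, speeds arbitrarily close to this bound occur with $v$ smooth and small and with a smooth diffusivity of the form $\mu(x-ct)$.*

A stripe advances by cancelling mass of the opposite sign in front of it. Only the reaction can replace that mass, which is why a large diffusivity does not help.

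### 2.2. General diffusivities $\mu(x,t)$

**Theorem 1 (Speed limit).** *Assume (1.2) and let $m_0$ be an $n$-stripe pattern. There is a constant $C$, depending only on $m_0$, with the following property. For every $T>0$, every admissible $\mu$ such that $m(\cdot,T)$ still has $n$ sign changes, and every marker $\xi$ on $[0,T]$,*
$$\|m(\cdot,T)\|_{L^1(\mathbb T)}\le C\exp\big(\kappa T-\gamma_n|\xi(T)-\xi(0)|\big).\tag{2.1}$$

The proof assigns a mass and a position to each stripe, and compares them with a system of $n$ points in which each point pursues the next. The central estimate is the following.

**Lemma 1.** *Let $n\geq 2$ be even, and let $r_j=r_{j+n}$, $j\in\mathbb Z$, be positive continuous functions on $[0,T]$. Suppose that the $C^1$ functions $X_j$ and $h_j$ satisfy*
$$\dot X_j=r_j(X_{j+1}-X_j),\qquad X_j<X_{j+1},\qquad X_{j+n}=X_j+1,\tag{2.2}$$
$$\dot h_j\le-r_jh_j-r_{j+1}h_{j+1},\qquad h_{j+n}=h_j>0.\tag{2.3}$$
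*Then*
$$\gamma_n\big(X_1(T)-X_1(0)-1\big)\le\log\max_j\frac{h_j(0)}{h_j(T)}.$$

### 2.3. Crawling patterns

Divide the ring by $n$ thin insulating walls, and make the diffusivity very large between them. Take $n-1$ cells of length $g$ and one of length $g+d$, where $ng+d=1$.

At regular intervals, remove the rear wall of the long cell and put it back a distance $d$ further on. The stripe behind that wall stretches and becomes the long one. The new set of walls is the old one translated by $-g$. The medium therefore steps backwards, while the pattern advances by $d$ every $n$ steps.

**Theorem 2 (Optimality).** *Assume (1.2) and $\kappa>0$. Let $n\ge2$ be even and $0<c<\kappa/\gamma_n$. There exist $g,\tau>0$ and a smooth positive function $\mu_*$ on $\mathbb T$ such that, for*
$$\mu(x,t)=\mu_*(x+kg),\qquad (k-1)\tau\le t<k\tau,\quad k=1,2,\dots,$$
*equation (1.1) has a solution of small amplitude with the following properties.*

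1. *For every $t\ge0$, $m(\cdot,t)$ is an $n$-stripe pattern.*
2. *$m(x,t+2\tau)=m(x+2g,t)$.*
3. *Every marker satisfies $\lim_{t\to\infty}\xi(t)/t>c$.*

The two theorems immediately give the optimal speed.

**Corollary 1.** *Assume (1.2) and $\kappa>0$. Consider all solutions, with admissible $\mu$, that start from an $n$-stripe pattern, keep $n$ sign changes and satisfy $\inf_t\|m(\cdot,t)\|_{L^1}>0$. The supremum of $\limsup_{t\to\infty}|\xi(t)|/t$ over these solutions and their markers is $\kappa/\gamma_n$.*

**Remark 1.** Since $\Gamma_2(s)=s\coth(s/4)$, we have $\gamma_2=4$, and with two stripes nothing is gained over rigid motion. In general
$$\Gamma_n(s)=2n-(n-2)s+O(s^2)\qquad(s\to0),\tag{2.4}$$
so $\gamma_n<2n$ for $n\ge4$. The bound $\Gamma_n(s)\ge\max\{s,\,2ns/(e^s-1)\}$ and the choice $s=\log(n\log n)$ give
$$\log n\le\gamma_n\le\log n+\log\log n+O(1).$$
The table lists the infimal time per lap in units of $1/\kappa$. By scaling, these times do not depend on the length of the ring.

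| Number of stripes $n$ | 2 | 4 | 10 | 100 |
|---|---|---|---|---|
| Rigid motion, $2n$ | 4 | 8 | 20 | 200 |
| Arbitrary motion, $\gamma_n$ (rounded) | 4 | 4.95 | 5.80 | 8.31 |

The logarithm has a simple origin. Stretching a stripe over most of the ring dilutes it by a factor of roughly $n$. The reaction undoes this in a time of roughly $\kappa^{-1}\log n$, during which the other stripes take their turns.

## 3. Proofs

### 3.1. Proof of Proposition 1

By reflection we may assume $c>0$. For almost every $t$, the flux $p(x)=\mu(x+ct,t)v'(x)$ satisfies $p'=-cv'-f(v)$. It is therefore continuous. It has the sign of $v'$ almost everywhere, so it vanishes at the extrema of $v$.

Let $\ell_j$ be the length of the $j$-th stripe and $s_j$ the maximum of $|v|$ on it. Integrate the equation for $p$ between maximum points of $|v|$ in stripes $j$ and $j+1$. Since $0\le q\le\kappa$, we obtain
$$c\,(s_j+s_{j+1})\le\kappa\,s_j\ell_j .\tag{3.1}$$
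Divide by $s_j$ and sum over $j$. The arithmetic-geometric mean inequality gives $\sum_j s_{j+1}/s_j\ge n$, and hence $2nc\le\kappa$.

For sharpness we use the phase plane. With $P=\mu v'+v$, a wave of speed $1$ on the line is a solution of
$$\mu v'=P-v,\qquad P'=-f(v).$$
Fix a small $\alpha>0$. Take a smooth closed convex curve of positive curvature in the $(v,P)$-plane. Require that its highest and lowest points lie on $v=0$, and that its rightmost and leftmost points are $\pm(\alpha,\alpha)$.

Traverse the curve clockwise, and define $x$ and $\mu$ by $dx=-dP/f(v)$ and $\mu=(P-v)/v'$. In each quotient the numerator and denominator have the same sign and the same simple zeros. We thus obtain a smooth periodic wave with a smooth positive $\mu$ and with wavelength $\ell=\oint|dP|/|f(v)|$.

Let the curve tend to the boundary of $[-\alpha,\alpha]^2$, in such a way that $|dP/dv|\le\delta|v|$ for $|v|\le(1-\delta)\alpha$, with $\delta\to0$. Then
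$$\ell\to\frac{2\alpha}{f(\alpha)}+\frac{2\alpha}{|f(-\alpha)|},$$
and this limit tends to $4/\kappa$ as $\alpha\to0$. Finally, rescale $x$ and $\mu$ so that $n/2$ wavelengths fill $\mathbb T$. The speed becomes $2/(n\ell)$, which tends to $\kappa/(2n)$. ∎

### 3.2. Preliminary results

We first recall the zero-number theorem [13, 1]. Let $m$ be a nontrivial solution with $\mu$ smooth and positive. Its number of sign changes is nonincreasing in time. For $t>0$ its number of zeros is finite and nonincreasing, and it drops strictly across any time at which there is a multiple zero. Sign changes persist for a short time, and a solution can always be continued with a smooth $\mu$. This gives:

**(Z)** *If the number of sign changes has the same finite value at times $t_1<t_2$, then all zeros are simple for $t_1<t\le t_2$.*

The rest of this subsection prepares the proof of Lemma 1 for even $n\ge4$. Put $\nu=n-1$. For $z\in\mathbb C$, let $M(z)$ be the propagator over $[0,T]$ of
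$$\dot U_j=r_j(U_{j+1}-U_j)\quad(1\le j\le n),\qquad U_{n+1}=zU_1 .\tag{3.2}$$
It is invertible and entire in $z$. Order its eigenvalues so that $|\lambda_1(z)|\ge\dots\ge|\lambda_n(z)|$. These moduli are continuous in $z$ and unchanged by $z\mapsto\bar z$.

Here and in §3.3.1, $\zeta=x+iy$ is a spectral variable. Define
$$\Sigma_l=\{(l-1)\pi<y<l\pi\},\qquad V(\zeta)=\log|\lambda_l(e^\zeta)|\quad\text{for }\zeta\in\Sigma_l,\quad 1\le l\le n.$$

**Lemma 2.** *For each $x$, the function $y\mapsto V(x+iy)$ is strictly decreasing on $(0,n\pi)\setminus\pi\mathbb Z$.*

*Proof.* Consider (3.2) on $N=kn$ sites, with $U_{N+1}=e^{kx}U_1$. Let $p<N$ be odd, and consider the induced system on the $p$-th exterior power.

The nonzero off-diagonal coefficients of this system correspond to moving one of $p$ indices by one step, to a vacant site of the cycle. They are positive, because the move across the seam carries the sign $(-1)^{p-1}=1$. These moves connect all $p$-element subsets. The propagator on the exterior power therefore has positive entries.

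By Perron's theorem, the $p$-th and $(p+1)$-st eigenvalues of the $N$-site propagator have different moduli. As this holds for every odd $p<N$, no three of its eigenvalues, counted with multiplicity, have the same modulus.

Now take $y<y'$ in $(0,n\pi)\setminus\pi\mathbb Z$, both rational multiples of $\pi$. Let $l,l'$ be the indices of their strips, and put $z=e^{x+iy}$, $z'=e^{x+iy'}$. Choose $k$ with $z^k=z'^k=e^{kx}$. The $N$-site propagator is similar to the direct sum of the matrices $M(\cdot)$ over the $k$-th roots of $e^{kx}$. The four pairs $(z,l)$, $(\bar z,l)$, $(z',l')$, $(\bar z',l')$ are distinct. Hence $V(x+iy)\ne V(x+iy')$.

This holds for all positive rates. Deforming the rates linearly to $r_j\equiv1$ therefore preserves the sign of $V(x+iy)-V(x+iy')$. For $r_j\equiv 1$ the eigenvalues are $e^{T(\omega-1)}$ with $\omega^n=z$, so that
$$V(x+iy)=T\big(e^{x/n}\cos(y/n)-1\big).$$
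The sign is thus positive. Continuity in each strip and density give the lemma. ∎

We shall use three properties of $V$.

**(V1)** $V$ is harmonic in each $\Sigma_l$ and continuous up to its boundary. Indeed, by Lemma 2 the eigenvalues have distinct moduli when $z$ is not real.

**(V2)** For $1\le l<n$, the function $\log|\lambda_l\lambda_{l+1}|(e^\zeta)$ is harmonic near the line $y=l\pi$ and even in $y-l\pi$. Indeed, on that line Lemma 2 separates $|\lambda_l|$ and $|\lambda_{l+1}|$ strictly from the other moduli. For the same reason, $V$ extends harmonically and evenly across $y=0$ and $y=n\pi$.

**(V3)** $|V|\le C(1+e^{x/n})$, as one sees by substituting $U_j=e^{j\zeta/n}\tilde U_j$ in (3.2). As $x\to-\infty$, $V$ tends uniformly in $\Sigma_l$ to the constant $\log|\lambda_l(0)|$.

The constant $\gamma_n$ enters through the following test function.

**Lemma 3.** *There are $x_0\in\mathbb R$ and a harmonic function $\psi$ on the slit strip*
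$$\{0<y<n\pi\}\setminus\{x\ge x_0,\ y=\pi\}$$
*that is $C^1$ up to the boundary of each $\Sigma_l$, except at $0$ and $in\pi$, and has the following properties.*

- *(a) Away from these two points, $\partial_y\psi=0$ on $y=0$, on $y=n\pi$ and on both sides of the slit. The function $\psi-\log|\zeta|-\gamma_n\operatorname{Re}(1/\zeta)$ extends harmonically near $0$, and $\psi+\log|\zeta-in\pi|$ does so near $in\pi$.*
- *(b) As $x\to+\infty$, $|\psi|+|\nabla\psi|=O(e^{-x/\nu})$. As $x\to-\infty$, $\psi$ tends to a constant and $\nabla\psi\to0$, uniformly in $y$.*
- *(c) $\partial_y\psi\ge0$ on the lines $y=l\pi$, $1\le l<n$.*
- *(d) $\psi(x,\pi^-)\ge\psi(x,\pi^+)$ along the slit.*

*Proof.*

**1. Parameters.** For $c\in\mathbb R$, define $a>1>b>0$ by
$$\frac{(a-1)^n}{a^\nu}=\frac{(1-b)^n}{b^\nu}=e^c .$$
The ratio $\rho=a/b$ increases from $1$ to $\infty$ with $c$, and
$$a-1=\frac{\rho-1}{1+\rho^{1/n}},\qquad \Gamma_n(\log\rho)=\frac{a+\nu}{a-1}\log\rho .\tag{3.3}$$
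Put $K=a\log\rho$. From $da/dc=a(a-1)/(a+\nu)$ and the same formula for $b$, we find
$$\frac{d}{dc}\Gamma_n(\log\rho)=\frac n{a-1}\Big(\frac{a-b}{b+\nu}-\frac{K}{a+\nu}\Big).$$
By (2.4), and since $\Gamma_n(s)\to\infty$ as $s\to\infty$, the infimum $\gamma_n$ is attained. Fix $c$ corresponding to a minimiser. Then
$$K(b+\nu)=(a-b)(a+\nu).\tag{3.4}$$

We claim that $a>n+1$. Equation (3.4) can be written as
$$\frac a\nu=Q(\rho):=\frac{\rho\log\rho-\rho+1}{\rho-1-\log\rho}=\frac{\int_1^\rho\log u\,du}{\int_1^\rho(1-1/u)\,du}.$$
The ratio of the integrands is increasing and exceeds $1$, so the same holds for $Q$. Hence $a>\nu\ge3$, and (3.3) gives $\rho>5$. Since $\log5>8/5$, we have $Q(5)>5/3$. Therefore $a>5\nu/3\ge n+1$.

**2. Definition of $\psi$; proof of (a) and (b).** The Schwarz–Christoffel map
$$\zeta(w)=n\log(w-1)-\nu\log w-c,\qquad \zeta'(w)=\frac{w+\nu}{w(w-1)},$$
sends the upper half-plane conformally onto a slit strip of the required form. It sends $(1,\infty)$ to the line $y=0$ and $(0,1)$ to the line $y=n\pi$. The intervals $(-\infty,-\nu)$ and $(-\nu,0)$ go to the lower and upper sides of the slit, respectively. Moreover $\zeta(a)=0$ and $\zeta(b)=in\pi$.

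Set
$$\psi(\zeta(w))=\operatorname{Re}H(w),\qquad H(w)=\log\frac{w-a}{w-b}+\frac K{w-a}.$$
By (3.4), $H'(-\nu)=0$ and $K_0:=K-a+b>0$. Consequently
$$\frac{dH}{d\zeta}=-K_0R(w),\qquad R(w)=\frac{w(w-1)}{(w-a)^2(w-b)}.$$
This gives the asserted regularity, together with
$$\partial_x\psi=-K_0\operatorname{Re}R,\qquad\partial_y\psi=K_0\operatorname{Im}R .$$
Property (a) follows, because $R$ is real on the real axis and $K\zeta'(a)=\gamma_n$ by (3.3).

As $x\to-\infty$ we have $w\to1$, and $R(1)=0$. As $x\to+\infty$, either $|w|\asymp e^x$ or $|w|\asymp e^{-x/\nu}$. Both $R$ and $\operatorname{Re}H$ vanish at $w=\infty$ and at $w=0$. This proves (b).

**3. Proof of (c).** By (a), it suffices to consider $\operatorname{Im}w>0$ with $\operatorname{Im}\zeta(w)\ge\pi$. For real $u$, put $\alpha_u=\pi-\arg(w-u)\in(0,\pi)$. This angle decreases with $u$.

The condition $\operatorname{Im}\zeta\ge\pi$ reads $\alpha_0-\alpha_1\ge\alpha_0/n$. The law of sines in the triangle $0,1,w$ gives
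$$|w-1|=\frac{\sin\alpha_0}{\sin(\alpha_0-\alpha_1)}\le\frac{\alpha_0}{\alpha_0-\alpha_1}\le n<a-1 .$$
In the triangle $1,a,w$, the angle $\alpha_1-\alpha_a$ at $w$ therefore exceeds the angle $\alpha_a$ at $a$. Thus
$$\vartheta:=(\alpha_0-\alpha_b)+(\alpha_1-2\alpha_a)>0 .$$
Also $\vartheta<\alpha_0<\pi$, because $\alpha_1<\alpha_b$. Since $\arg R(w)=-\pi-\vartheta$, we conclude that $\operatorname{Im}R(w)>0$.

**4. Proof of (d).** For $x>x_0$, let $w=-p$ and $w=-p'$ correspond to the lower and upper sides of the slit, so that $p>\nu>p'>0$. The jump $\Delta(x)=\psi(x,\pi^-)-\psi(x,\pi^+)$ tends to zero as $x\to x_0$ and as $x\to\infty$. Its derivative is $K_0\big(1/G(p)-1/G(p')\big)$, where
$$G(p)=\frac{(p+a)^2(p+b)}{p(p+1)}=p+\text{const}+\frac{a^2b}p+\frac{(a-1)^2(1-b)}{p+1}.$$
Hence $\Delta'(x)$ has the sign of
$$\frac{a^2b}{pp'}+\frac{(a-1)^2(1-b)}{(1+p)(1+p')}-1 .\tag{3.5}$$

Write $p/p'=e^{2n\theta}$, where $\theta>0$ increases with $x$. Then $(1+p)/(1+p')=e^{2\nu\theta}$, and solving these two equations gives
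$$\sqrt{pp'}=\frac{\sinh\nu\theta}{\sinh\theta}.$$
So $pp'$ increases with $x$. The same is true of $(1+p)(1+p')$, whose $n$-th power is $e^{2(x+c)}(pp')^\nu$. Expression (3.5) is therefore decreasing in $x$. It follows that $\Delta$ first increases and then decreases, so $\Delta\ge0$. ∎

### 3.3. Proof of Theorem 1

By reflection, it is enough to prove (2.1) with $\xi(T)-\xi(0)$ in place of its modulus. We write $D^-$ for the upper left Dini derivative.

**1. Reduction to smooth data.** Choose $\sigma\in(0,1)$ and disjoint closed intervals around the zeros of $m_0$ such that $m_0$ is strictly monotone near each interval and $|m_0|>\sigma$ off their interiors. Fine mollifications of $m_0$ have the same properties, and their zeros are simple.

Mollify $\mu$ as well. By the De Giorgi–Nash estimates and uniqueness, the corresponding solutions converge uniformly on $\mathbb T\times[0,T]$. Eventually they admit $\xi$ as a marker and have at least $n$ sign changes at time $T$. It thus suffices to treat smooth data, with a constant that depends only on $n$ and $\sigma$.

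By (Z), the zeros are then simple on $[0,T]$. They form $C^1$ curves $x_j(t)<x_{j+1}(t)$, with $x_{j+n}=x_j+1$.

**2. Masses.** On the stripe $(x_j,x_{j+1})$, the function $u=|m|$ solves
$$u_t=(\mu u_x)_x+q_j(u)u,$$
where $q_j(s)=q(\pm s)$ is nonincreasing on $[0,1]$. Put
$$h_j=\int_{x_j}^{x_{j+1}}u\,dx,\qquad J_j=(\mu|m_x|)(x_j,t)>0,\qquad r_j=\frac{J_j}{h_j}.$$
Then $\dot h_j\le\kappa h_j-J_j-J_{j+1}$. Hence $\tilde h_j=e^{-\kappa t}h_j$ satisfies (2.3). In particular, each $\tilde h_j$ is nonincreasing and $\|m(\cdot,T)\|_{L^1}\le e^{\kappa T}$.

**3. Stripes have no deep valleys.** Let $\sigma_j$ solve $\dot\sigma_j=q_j(\sigma_j)\sigma_j$ with $\sigma_j(0)=\sigma$. We claim that
$$u(y_2,t)\ge\min\{u(y_1,t),u(y_3,t),\sigma_j(t)\}\qquad\text{for }x_j\le y_1\le y_2\le y_3\le x_{j+1}.\tag{3.6}$$
Let $\omega(t)\ge0$ be the maximum, over such triples, of the right side minus the left side. It is continuous, and $\omega(0)=0$ by the choice of $\sigma$.

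Suppose that $\omega(t)>0$, and take a maximising triple. Replace $y_1$ and $y_3$ by maximum points of $u$ on $[x_j,y_2]$ and $[y_2,x_{j+1}]$. The triple is still maximising. Now $y_1$ and $y_3$ are interior local maxima, and $y_2$ is an interior local minimum. So $u_t\le q_j(u)u$ at $y_1$ and $y_3$, and the reverse inequality holds at $y_2$.

Using the same triple at slightly earlier times gives $D^-\omega\le\|f'\|_\infty\omega$. Hence $\omega\equiv0$, which is (3.6).

For later use, set $e(t)=q_1(\sigma_1(t))+q_2(\sigma_2(t))$. Since $q_j(\sigma_j)=\dot\sigma_j/\sigma_j$ and $\sigma_j\le1$,
$$\int_0^Te\,dt\le2\log(1/\sigma).$$

**4. Positions.** On the $j$-th stripe define
$$A(x,t)=\int_{x_j}^xu\,dy,\qquad N=x-\frac Au,\qquad Y_j(t)=\max_xN(x,t).$$
Geometrically, $N$ is the point where the tangent to the graph of $A$ meets the axis. We have $N_x=Au_x/u^2$. Also $N\to x_j$ at the left end of the stripe, $N$ increases near that end, and $N\to-\infty$ at the right end. So $Y_j$ is continuous, the maximum is attained at an interior point $x_*$, and
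$$x_j<Y_j<x_*<x_{j+1}.$$

At $x_*$ we have $u_x=0$ and $u_{xx}\le0$. Write $u_*=u(x_*,t)$. Then, at $x_*$,
$$A_t=-J_j+\int_{x_j}^{x_*}q_j(u)u\,dy,\qquad u_t\le q_j(u_*)u_* .$$
It follows that
$$D^-Y_j\le N_t(x_*,t)\le\frac{J_j}{u_*}+\frac1{u_*}\int_{x_j}^{x_*}\big(q_j(u_*)-q_j(u)\big)u\,dy .\tag{3.7}$$

To bound the first term, observe that on $(Y_j,x_{j+1})$
$$\partial_x\frac A{x-Y_j}=\frac{u\,(N-Y_j)}{(x-Y_j)^2}\le0 .$$
The quotient $A/(x-Y_j)$ equals $u_*$ at $x_*$. Thus $u_*\ge h_j/(x_{j+1}-Y_j)$, and
$$J_j/u_*\le r_j(Y_{j+1}-Y_j).$$

The second term in (3.7) is nonpositive if $u\le u_*$ on $(x_j,x_*)$. Otherwise, take $y_1\in(x_j,x_*)$ with $u(y_1)>u_*$. If $u\ge u_*$ on all of $[y_1,x_*]$, then
$$N(x_*)\le y_1-A(y_1)/u_*<N(y_1),$$
which is impossible. So $u(y_2)<u_*$ for some $y_2\in(y_1,x_*)$, and (3.6) forces $u_*>\sigma_j(t)$. The second term is then at most
$$q_j(u_*)\,(x_*-Y_j)\le q_j(\sigma_j)\le e .$$

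In every case we have
$$D^-Y_j\le r_j(Y_{j+1}-Y_j)+e .\tag{3.8}$$

**5. Comparison with the pursuit system.** Solve the equations in (2.2) with $X_j(0)=Y_j(0)$. The gaps $X_{j+1}-X_j$ satisfy a cooperative linear system, so they remain positive. They sum to $1$ over a period. Hence $0\le\dot X_j\le r_j$, and the displacements of any two of the $X_j$ over a time interval differ by less than $1$.

By (3.8), $D^-\max_j(Y_j-X_j)\le e$. A marker in the $j$-th stripe lies between $Y_{j-1}$ and $Y_{j+1}$. With $L=X_1(T)-X_1(0)$, we obtain
$$\xi(T)-\xi(0)\le L+2+2\log(1/\sigma).\tag{3.9}$$
If $L\le2n$, then (2.1) follows from step 2.

If $L>2n$, choose $0<t_0<\dots<t_n=T$ such that $X_1$ advances by $2$ on each $[t_{k-1},t_k]$. On each of these intervals every $X_j$ advances by at least $1$, so $\int_{t_{k-1}}^{t_k}r_j\,dt\ge1$. By (2.3),
$$\tilde h_j(t_{k-1})\ge\int_{t_{k-1}}^{t_k}r_{j+1}\tilde h_{j+1}\,dt\ge\tilde h_{j+1}(t_k).$$
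Iterating, we find
$$\min_j\tilde h_j(t_0)\ge\max_j\tilde h_j(T)\ge\frac{e^{-\kappa T}}{n}\,\|m(\cdot,T)\|_{L^1}.$$
Apply Lemma 1 to $X$ and $\tilde h$ on $[0,t_0]$. Since $h_j(0)\le1$, it gives
$$\gamma_n(L-2n-1)\le\kappa T+\log n-\log\|m(\cdot,T)\|_{L^1}.$$
Together with (3.9), this proves (2.1). ∎

#### 3.3.1. Proof of Lemma 1

**1. The case $n=2$.** Put $g=X_2-X_1\in(0,1)$. Then
$$\frac d{dt}(4X_1+2g^2)=4g(1-g)(r_1+r_2)\le r_1+r_2 .$$
By (2.3), $\frac d{dt}\log\min(h_1,h_2)\le-(r_1+r_2)$ almost everywhere. Integrating both inequalities proves the lemma, since $\gamma_2=4$. From now on $n\ge4$.

**2. Reduction to a spectral inequality.** The matrix $M(1)$ is stochastic with positive entries. Let $\varpi$ be its invariant probability row vector, and let $\mathbf 1$ be the column of ones. Differentiating (3.2) with respect to $z$ shows that
$$X(T)=M(1)X(0)+M'(1)\mathbf 1,\qquad X=(X_1,\dots,X_n)^{\top}.$$
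Hence $\varpi(X(T)-X(0))=\varpi M'(1)\mathbf 1=\lambda_1'(1)$. The displacements of the $X_j$ differ by less than $1$, so
$$X_1(T)-X_1(0)-1\le\lambda_1'(1).$$

Let $P(t)$ be the propagator of (2.3) with equality. The matrix $P(T)$ has the same eigenvalues as $M(1)$. Indeed, for $z\ne1$ the substitution $W_j=(-1)^j(U_{j+1}-U_j)$ is invertible. Since $n$ is even, it turns (3.2) into
$$\dot W_j=-r_jW_j-r_{j+1}W_{j+1},\qquad W_{n+1}=zW_1,$$
and we let $z\to1$.

The matrix $P(t)^{-1}$ has nonnegative entries. By (2.3), $P(t)^{-1}h(t)$ is therefore nonincreasing in each component. Thus
$$P(T)^{-1}h(T)\le h(0)\le\Big(\max_j\frac{h_j(0)}{h_j(T)}\Big)h(T).$$
As $h(T)$ is a positive vector, this bounds the spectral radius of $P(T)^{-1}$:
$$\frac1{|\lambda_n(1)|}\le\max_j\frac{h_j(0)}{h_j(T)}.$$

Now $V(0)=0$, $V_x(0)=\lambda_1'(1)$ and $V(in\pi)=\log|\lambda_n(1)|$. It remains to prove
$$V(0)-V(in\pi)-\gamma_nV_x(0)\ge0 .\tag{3.10}$$

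**3. Green's identity.** For large $\Lambda$, let $\chi(x)\geq0$ be a smooth cutoff that equals $1$ on $[-\Lambda,\Lambda]$ and vanishes outside $[-\Lambda-1,\Lambda+1]$, with transition profiles independent of $\Lambda$. Put $\phi=\chi\psi$.

Apply Green's identity to $V$ and $\phi$ on the strip $0<y<n\pi$, after removing the bands $|y-l\pi|\le\varepsilon$ for $1\le l<n$ and small half-discs around $0$ and $in\pi$. The lines $y=0$ and $y=n\pi$ contribute nothing, by (V2) and Lemma 3(a). As the half-discs shrink, their arcs contribute $-\pi(V(0)-\gamma_nV_x(0))$ and $\pi V(in\pi)$. We obtain
$$\pi\big(V(0)-V(in\pi)-\gamma_nV_x(0)\big)=\sum_{l=1}^{n-1}\int B_l\,dx-\iint V(\chi''\psi+2\chi'\psi_x)\,dx\,dy .\tag{3.11}$$
The double integral is taken outside the bands. With superscripts $\pm$ denoting values at $y=l\pi\pm\varepsilon$,
$$B_l=(V^--V^+)\phi_y^-+V^+(\phi_y^--\phi_y^+)-\phi^+(V_y^--V_y^+)+(\phi^--\phi^+)(-V_y^-).$$

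Let $\varepsilon\to0$ with $\Lambda$ fixed. The following statements hold uniformly on the support of $\chi$.

- The first term has a nonnegative limit, by Lemma 2 and Lemma 3(c).
- The second term tends to zero, because $\psi_y$ is continuous across each line, including the slit.
- The third term tends to zero, because $V_y^+-V_y^-=\partial_\varepsilon(V^-+V^+)$, and $V^-+V^+$ extends to a smooth even function of $\varepsilon$ by (V2).
- In the fourth term, $-V_y^-\ge0$ by Lemma 2. By Lemma 3(d) and the $C^1$ regularity of $\psi$, we have $\phi^--\phi^+\ge-C\varepsilon$. Moreover $\varepsilon|V_y^-|\to0$, by (V1) and the interior gradient estimate for harmonic functions. So this term is bounded below by $-o(1)$.

It remains to let $\Lambda\to\infty$ in the double integral. Its part with $x>0$ is $O(e^{\Lambda/n-\Lambda/\nu})$, by (V3) and Lemma 3(b), and tends to zero. In its part with $x<0$, the functions $V$ and $\psi$ tend to constants in each $\Sigma_l$, while $\psi_x\to0$ and $\int_{-\Lambda-1}^{-\Lambda}\chi''dx=0$. This part also tends to zero. Hence (3.11) implies (3.10). ∎

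### 3.4. Proof of Theorem 2

Choose $s>0$ with $\kappa/\Gamma_n(s)>c$, and put $\beta=e^{-s/n}$. Define $g,d>0$ by
$$ng+d=1,\qquad \frac gd=\frac{1+e^{s/n}}{e^s-1}.$$
Then
$$(g+d)\beta^n+d\beta^{n-1}=g,\qquad s/d=\Gamma_n(s).\tag{3.12}$$

**1. The ideal step.** Define the cells $C_j=((j-1)g,jg)$ for $1\le j<n$, $C_n=((n-1)g,1)$, and $C_{j+n}=C_j+1$. Let $\mathcal V\subset L^2(\mathbb T)$ be the space of functions that are constant on each cell, and let $\Pi$ be the orthogonal projection onto it. Put $\mathcal Ru=u(\cdot-g)$ and $\mathcal T_0=\Pi\mathcal R$.

On $\mathcal V$, the operator $\mathcal T_0$ acts by
$$(u_1,\dots,u_n)\mapsto\Big(u_n,u_1,\dots,u_{n-2},\frac{gu_{n-1}+du_n}{g+d}\Big).$$
Its nonzero eigenvalues are the $n$ roots of $(g+d)\lambda^n-d\lambda^{n-1}-g$, and their spectral subspace is $\mathcal V$. By Descartes' rule and (3.12), the only real roots are $1$ and $-\beta$, and both are simple. An eigenvector $\varphi_0$ for $-\beta$ takes the value $(-\beta)^{-j}$ on $C_j$ for $0\le j<n$. Its sign on $C_j$ is $(-1)^j$ for every $j$.

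**2. Realisation by a diffusivity.** Let $p$ range over the left endpoints of the cells. Choose a smooth $\mu_\varepsilon$, with $\varepsilon^3\le\mu_\varepsilon\le\varepsilon^{-1}$, that equals $\varepsilon^{-1}$ outside the intervals $[p,p+3\varepsilon^2]$ and equals $\varepsilon^3$ on the intervals $[p+\varepsilon^2,p+2\varepsilon^2]$. Let $S_\varepsilon(t)$ be the self-adjoint contraction semigroup associated with $\mathcal E(u)=\int\mu_\varepsilon u_x^2\,dx$. Norms below refer to $L^2(\mathbb T)$.

On each cell, compare $u$ with $u(p+3\varepsilon^2)$ and use the Cauchy–Schwarz inequality. This gives $\|u-\Pi u\|^2\le C\varepsilon\mathcal E(u)$. Since $\mathcal E(S_\varepsilon(1)u)\le\|u\|^2$, it follows that
$$\|(I-\Pi)S_\varepsilon(1)\|\to0\qquad(\varepsilon\to0).$$

For $u\in\mathcal V$, replace each jump by a linear transition on $[p+\varepsilon^2,p+2\varepsilon^2]$. The resulting function $\tilde u$ satisfies $\|\tilde u-u\|\le C\varepsilon\|u\|$ and $\mathcal E(\tilde u)\le C\varepsilon\|u\|^2$. By the spectral theorem, $\|S_\varepsilon(t)\tilde u-\tilde u\|^2\le t\mathcal E(\tilde u)$. Hence $S_\varepsilon(t)\Pi\to\Pi$ in norm, uniformly for $t\in[0,1]$. Taking adjoints,
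$$\sup_{0\le t\le1}\|\Pi S_\varepsilon(t)-\Pi\|\to0 .\tag{3.13}$$

Therefore $\mathcal T_\varepsilon=S_\varepsilon(1)\mathcal R$ converges to $\mathcal T_0$ in operator norm. For small $\varepsilon$, it has an algebraically simple real eigenvalue $-\beta_\varepsilon\to-\beta$, with a smooth real eigenfunction $\varphi_\varepsilon\to\varphi_0$. The number $+\beta_\varepsilon$ is not an eigenvalue.

**3. The eigenfunction has $n$ simple zeros.** Let $\mathcal P_\varepsilon$ be the spectral projection of $\mathcal T_\varepsilon$ for the $n$ eigenvalues close to the nonzero eigenvalues of $\mathcal T_0$. It converges in norm to a projection onto $\mathcal V$. For small $\varepsilon$ there is thus a real $u\in\mathcal V$ with $\mathcal P_\varepsilon u=\varphi_\varepsilon$. The rest of the spectrum is close to $0$, so
$$(-\beta_\varepsilon)^{-k}\mathcal T_\varepsilon^ku\to\varphi_\varepsilon\quad\text{in }L^2\text{ as }k\to\infty .$$

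The function $u$ has at most $n$ sign changes. This property is preserved by $\mathcal T_\varepsilon$ and passes to the limit. On the other hand, $\varphi_\varepsilon$ has at least $n$ sign changes, because it is close to $\varphi_0$. It therefore has exactly $n$. Since $S_\varepsilon(1)\mathcal R\varphi_\varepsilon=-\beta_\varepsilon\varphi_\varepsilon$, property (Z) shows that its zeros are simple.

**4. The nonlinear solution.** Take $\mu_*=\mu_\varepsilon/\tau$ in the statement, and put $u_k=m(\cdot-kg,k\tau)$. Then $u_k=\Phi_\tau(u_{k-1})$, where $\Phi_\tau(u)$ is the value at time $1$ of the solution of
$$w_t=(\mu_\varepsilon w_x)_x+\tau f(w),\qquad w(0)=\mathcal Ru .$$
The map $(\tau,u)\mapsto\Phi_\tau(u)$ is smooth for $u$ near $0$ in $H^2(\mathbb T)$. It satisfies $\Phi_\tau(0)=0$, and $D\Phi_\tau(0)=e^{\kappa\tau}\mathcal T_\varepsilon$ is compact.

Let $\mathcal F(\tau,u)=\Phi_\tau(\Phi_\tau(u))-u$ and $\tau_\varepsilon=\kappa^{-1}\log(1/\beta_\varepsilon)$. By step 2, $\beta_\varepsilon^2$ is an algebraically simple eigenvalue of $\mathcal T_\varepsilon^2$. So $D_u\mathcal F(\tau_\varepsilon,0)$ has kernel $\mathbb R\varphi_\varepsilon$ and a closed range of codimension one. This range does not contain
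$$\partial_\tau D_u\mathcal F(\tau_\varepsilon,0)\varphi_\varepsilon=2\kappa\varphi_\varepsilon .$$
These are the hypotheses of the Crandall–Rabinowitz theorem [6]. It provides zeros of $\mathcal F$ of the form
$$\tau=\tau_\varepsilon+o(1),\qquad u_0=\delta\varphi_\varepsilon+o(\delta)\ \text{ in }H^2(\mathbb T),\qquad\delta\to0^+ .$$

The corresponding solution satisfies $u_2=u_0$, which is property 2. For small $\delta$, it takes values in $(-1,1)$, and $u_0$ has exactly $n$ zeros, all simple. By periodicity the number of sign changes is constant in time. Applying (Z) on each step gives property 1.

**5. The speed.** By (3.13), $\Pi S_\varepsilon(t)\mathcal R\varphi_\varepsilon\to-\beta\varphi_0$ uniformly for $t\in[0,1]$. Take $\varepsilon$ small, and then $\delta$ small. For all $t\in[(k-1)\tau,k\tau]$, the mean of $m(\cdot,t)$ over $C_j-kg$ then has the sign $(-1)^{j+k}$. This follows by linearisation for $k=1,2$, and by periodicity for all $k$.

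Consequently $C_j-kg$ meets a stripe of that sign. It meets only one, since otherwise there would be at least $n+2$ sign changes. Say that this stripe is *attached* to $C_j$ in step $k$. By continuity it is the same stripe throughout the step. As there are $n$ cells and $n$ stripes, consecutive cells are attached to consecutive stripes.

Now $C_1-(k+1)g\subset C_0-kg$, and the signs assigned to these two cells agree. So the stripe attached to $C_0$ in step $k$ is attached to $C_1$ in step $k+1$. Every stripe therefore moves up by one index per step. After $k$ steps its displacement is
$$\frac kn-kg+O(1)=\frac{kd}n+O(1).$$
Every marker thus has mean speed $d/(n\tau)$. As $\delta\to0$ and then $\varepsilon\to0$, we have $\tau\to s/(n\kappa)$. By (3.12), the speed tends to $\kappa d/s=\kappa/\Gamma_n(s)>c$. This proves property 3. ∎

**Remark 2.** For $f\equiv0$, take $\tau=1$ and a small multiple of $\varphi_\varepsilon$ as initial datum. By steps 1–3 and 5, the pattern is damped by the factor $\beta_\varepsilon^k$ while it advances by $kd/n+O(1)$. So the constant $\gamma_n$ in (2.1) is optimal for the heat equation as well.

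## 4. Open problems and perspectives

**1. Prescribed amplitude.** Theorem 1 holds at every amplitude, but the solutions of Theorem 2 are small. We do not know the optimal speed under a constraint $\|m(\cdot,t)\|_{L^1}\ge\alpha$ with $\alpha$ fixed.

**2. Bounded contrast.** Our nearly optimal controls have a large ratio $\sup\mu/\inf\mu$. How does the optimal speed depend on a bound for this ratio, and how much contrast is needed for crawling to outrun rigid motion?

**3. Other nonlinearities.** Apart from the bound $0\le q\le\kappa$, the monotonicity in (1.2) is used only to control the last term of (3.7). Without it, the fastest patterns may have finite amplitude, and the speed need not be determined by $f'(0)$.

**4. Boundary controls.** Inequality (3.1) involves only two adjacent stripes. It therefore also restricts rigid motion on an interval with arbitrary boundary controls, as long as both stripes lie inside. Theorem 1 uses the ring in an essential way. We leave open its counterpart for stripes that enter and leave through the boundary.
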